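# Norm-Free Estimates for Angle-Bounded Variational Inequalities with Approximations of the Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities with approximate constraint sets and with operators which are angle-bounded in the sense of Brézis and Browder. For bounded problems we prove that, along any increasing sequence of convex sets, only boundedly many enlargements of the set can give the current solution a relative gap larger than $\varepsilon$. The bound depends only on $\varepsilon$ and on the angle constant. We draw three consequences. First, for bounded problems in any Banach space, the gaps of the Browder–Tikhonov solutions tend to zero under a Mosco type convergence of the sets, with no relation between the perturbations and the regularization parameters. Second, for everywhere defined monotone operators with a doubling property, angle-boundedness, Céa's estimate and quasi-orthogonality are equivalent. Third, a standard adaptive piecewise linear finite element method converges linearly for Dirichlet and zero-obstacle problems with autonomous fields of $p$-structure, $1<p<\infty$, which need not have a potential. For small marking parameters it attains the optimal rate of the best approximation error plus a data term.

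**Mathematics Subject Classification (2020):** Primary 47J20, 47H05; Secondary 47J06, 65K15, 65N30.

**Key words:** Angle-bounded operator, Variational inequality, Regularization method, Mosco convergence, Quasi-orthogonality, Adaptive finite element method.

## 1 Introduction

Let $X$ be a real Banach space, $A:X\to 2^{X^*}$ a monotone operator, $\Omega$ a nonempty convex subset of $\operatorname{Dom}A$, and $f\in X^*$. The variational inequality

$$\langle Ax-f,y-x\rangle\ge 0,\quad \forall y\in\Omega, \tag{1}$$

asks for a point $x\in\Omega$ at which (1) holds with some element of $Ax$. We write $\mathcal S(A,f,\Omega)$ for the set of such points. The quality of an approximate solution is measured by its *gap*

$$\Gamma(x,\Omega):=\sup\{\langle \eta-f,x-y\rangle:\ y\in\Omega,\ \eta\in Ay\}.$$

The gap is nonnegative on $\Omega$ and vanishes at solutions. Under the usual continuity assumptions, Minty's lemma shows that it vanishes at no other point of $\Omega$.

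In computations the data are replaced by approximations $A_k$, $f^k$, $\Omega_k$. The Browder–Tikhonov method [7] then solves

$$\langle (A_k+\alpha_kJ)x-f^k,y-x\rangle\ge0,\quad\forall y\in\Omega_k, \tag{2}$$

where $J$ is the normalized duality mapping and $\alpha_k\to0$. Continuing the work of Mosco [20] and of Alber and Notik [2], Alber, Butnariu and Ryazantseva [1] proved convergence of (2) to the minimal-norm solution in a class of reflexive spaces. Among their hypotheses is that $\operatorname{dist}(y,\Omega_k)=o(\alpha_k)$ for every $y\in\Omega$.

This hypothesis is restrictive. If the sets $\Omega_k$ are finite dimensional, the points $y$ with $\operatorname{dist}(y,\Omega_k)=O(\alpha_k)$ form a $\sigma$-compact set. Thus no finite element approximation of $W_0^{1,p}$, or of its positive cone, satisfies it. We therefore ask what can be said about the approximate solutions when nothing is known about the speed of convergence of the sets or about the geometry of the space.

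For a potential operator $A-f=\partial\mathcal F$ there is a simple answer. If $\Omega_0\subseteq\Omega_1\subseteq\cdots$ and $x^k\in\mathcal S(A,f,\Omega_k)$, then

$$\Gamma(x^k,\Omega_{k+1})\le \mathcal F(x^k)-\mathcal F(x^{k+1}).$$

The right hand sides telescope, so when $\mathcal F$ is bounded only a bounded number of these gaps can be large. No norm enters this argument. Its conclusion is false for general monotone operators, even in Hilbert space.

Our aim is to prove that the conclusion holds for all bounded *angle-bounded* operators, although they have no energy (Theorem 3.1). This class, studied by Brézis and Browder [6] and by Baillon and Haddad [3], contains the subdifferentials, the strongly monotone Lipschitz operators and the Leray–Lions operators of $p$-structure. It is closed under addition, and it contains degenerate operators for which (1) is ill-posed. Regularization does not increase the angle constant.

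As a first consequence we show that, for bounded problems, the gaps of the solutions of (2) tend to zero in every Banach space, whatever the relative speeds of the perturbations and of $\alpha_k$ (Theorem 3.2). As a second, we characterize the doubling monotone operators whose Galerkin solutions are quasi-orthogonal (Theorem 3.3). This leads to optimal rates for adaptively constructed constraint sets in $W^{1,p}_0$ (Theorem 3.4).

Quasi-orthogonality is the substitute for energy in the theory of adaptive methods [10]. Feischl [16] introduced the relaxed form used below and proved it for inf-sup stable linear problems in Hilbert spaces. Feischl and Niederkofler [17] recently derived it from a geometric property of sequences in Hilbert space, covering strongly monotone Lipschitz equations. Gantumur [18] treats linear problems in $W^{1,p}$. For the $p$-Laplacian, linear convergence and optimal rates were obtained in [14] and [5] by means of the energy, and for the obstacle problem for the Laplacian see [11]. To our knowledge, operators of $p$-structure without a potential were not covered for $p\neq2$, and Theorem 3.1 has no predecessor for nonlinear angle-bounded operators.

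Section 2 contains preliminary results, the most important of which is the rigidity statement of Lemma 2.4. The main results are stated in Section 3 and proved, through a series of lemmas, in Section 4. The passage to an order invariant limit in Lemma 4.1 follows the idea of the spreading models of Brunel and Sucheston [8]. The deduction of optimal rates from quasi-orthogonality follows [21], [10] and [16].

Two limitations should be noted. The proof of Theorem 3.1 uses compactness and gives no numerical value for the bound. Also, Theorem 3.2 concerns the gaps, and does not assert convergence to the minimal-norm solution.

## 2 Preliminaries

DEFINITION 2.1. Let $K\ge1$. The operator $A$ is *$K$-angle-bounded* on $W\subseteq\operatorname{Dom}A$ if

$$\langle \xi-\eta,y-z\rangle\le K\langle\xi-\zeta,x-z\rangle \tag{3}$$

for all $x,y,z\in W$ and all $\xi\in Ax$, $\eta\in Ay$, $\zeta\in Az$.

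Taking $(y,\eta)=(z,\zeta)$ shows that such an operator is monotone. Subdifferentials satisfy (3) with $K=1$. Hence $A+\alpha J$ is $K$-angle-bounded whenever $A$ is and $\alpha\ge 0$. For any $f$, inequality (3) can be rewritten as

$$\langle\eta-f,z-y\rangle\le\langle\xi-f,x-y\rangle+(K-1)\langle\xi-f,x-z\rangle+K\langle\zeta-f,z-x\rangle. \tag{4}$$

The following fact goes back to Minty.

LEMMA 2.1. *If $A$ is monotone and $\Omega\subseteq\operatorname{Dom}A$ is a polytope, then $\Gamma(x,\Omega)=0$ for some $x\in\Omega$.*

*Proof.* Take finitely many $y_i\in\Omega$ and $\eta_i\in Ay_i$, and put $m_{ij}=\langle\eta_i-f,y_j-y_i\rangle$. Then $m_{ij}+m_{ji}\le0$. The minimax theorem gives a probability vector $(c_j)$ with $\sum_jm_{ij}c_j\le0$ for all $i$. Thus $x=\sum_j c_jy_j$ satisfies $\langle\eta_i-f,x-y_i\rangle\le0$ for all $i$. Compactness of $\Omega$ completes the proof. $\square$

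For a single valued operator $A:X\to X^*$ we put

$$D(x,z):=\langle Ax-Az,x-z\rangle .$$

Angle-boundedness on $X$ is equivalent to either of the following inequalities, required for all $x,y,z$:

$$\langle Ax-Az,y-z\rangle\le KD(x,z)+D(y,z), \tag{5}$$

$$\langle Ay-Az,x-z\rangle\le KD(x,z)+D(y,z). \tag{6}$$

The first is (3), and the second is (3) with $x$ and $z$ interchanged.

DEFINITION 2.2. A monotone operator $A:X\to X^*$ is *doubling*, with constant $\Lambda\ge2$, if $D(x,z)\le\Lambda D\big(\frac{x+z}{2},z\big)$ for all $x,z\in X$.

LEMMA 2.2. *If $A:X\to X^*$ is $K$-angle-bounded and doubling, then there is $c=c(K,\Lambda)\ge1$ such that*

$$|\langle Au-Az,v-z\rangle|\le\tfrac12D(u,z)+cD(v,z),\quad\forall u,v,z\in X. \tag{7}$$

*Proof.* We have $2D(2z-v,z)+2D(v,z)=D(2z-v,v)\le\Lambda D(v,z)$. Choose $m$ with $2^m\ge2K$ and put $v_\pm=z\pm2^m(v-z)$. Repeated doubling gives $D(v_\pm,z)\le\Lambda^{m+1}D(v,z)$. Apply (5) with $x=u$, $y=v_\pm$, and divide by $2^m$. $\square$

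Let $\mathbb F$ be Thompson's group [9]. It consists of the increasing piecewise linear homeomorphisms of $[0,1]$ with finitely many breakpoints, all dyadic, and with slopes that are integer powers of $2$. For $F\in\mathbb F$, the symbol $F'$ denotes the right derivative. Define the finitely supported probability measures

$$\nu_j:=2^{-j}\sum_{i=0}^{2^j-1}\delta_{i2^{-j}},\qquad \sigma_n:=\frac1n\sum_{j=n+1}^{2n}\nu_j ,$$

and let $\sigma_n^F$ be the image of $\sigma_n$ under $F^{-1}$. The measures $\sigma_n$ converge weakly to Lebesgue measure. Thanks to the Følner type average over scales, they also obey its change of variables formula asymptotically, in total variation.

LEMMA 2.3. *For every $F\in\mathbb F$ we have $\|\sigma_n^F-F'\sigma_n\|_1\to0$.*

*Proof.* Consider an interval $[a,b)$ on which $F(t)=2^mt+c$. The number $c$ is dyadic. For large $j$, therefore, $F(t)\in2^{-j}\mathbb Z$ if and only if $t\in2^{-j-m}\mathbb Z$, and so $\nu_j(\{F(t)\})=2^m\nu_{j+m}(\{t\})$. For large $n$ it follows that, on $[a,b)$,

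$$\sigma_n^F=\frac{2^m}{n}\sum_{j=n+1+m}^{2n+m}\nu_j .$$

This differs from $2^m\sigma_n$ by at most $2^{m+1}|m|/n$. Sum over the finitely many intervals. $\square$

The next lemma says that an angle-bounded operator of the form $F\mapsto\varphi\circ F$ is trivial. Monotonicity would not suffice, as $\varphi(t)=t$ shows.

LEMMA 2.4. *Let $\varphi\in L^\infty(0,1)$ and $K\ge 1$. If*

$$\int_0^1(\varphi\circ F-\varphi\circ G)(G'-H')\,dt\le K\int_0^1(\varphi\circ F-\varphi\circ H)(F'-H')\,dt \tag{8}$$

*for all $F,G,H\in\mathbb F$, then $\varphi$ is constant almost everywhere.*

*Proof.* We first extend (8) to smooth diffeomorphisms of $[0,1]$ with derivative in $(1/2,2)$. Such a map is a uniform limit of elements of $\mathbb F$ with slopes in $\{1/2,1,2\}$. Indeed, take a fine dyadic partition and approximate the values at its points by dyadic numbers, keeping the difference quotients in $(1/2,2)$. Join consecutive points by at most two segments, with slopes $1,2$ or $1/2,1$. The new breakpoints are dyadic.

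Every term of (8) has the form

$$\int(\varphi\circ F)G'=\int\varphi\,(G\circ F^{-1})'.$$

Under the approximation just described, the functions $(G\circ F^{-1})'$ stay bounded and their primitives converge uniformly. Hence they converge weak\* in $L^\infty$, and (8) passes to the limit.

For $h,k\in C_c^\infty(0,1)$ put $Q(h,k)=\langle\varphi',hk'\rangle$, where $\varphi'$ is the distributional derivative. A change of variables shows that

$$\frac1s\int\big(\varphi(t+sh(t))-\varphi(t)\big)k'(t)\,dt\longrightarrow-\int\varphi\,(hk')'\,dt=Q(h,k)\qquad(s\to0).$$

Apply (8) to $F=\mathrm{id}+sh$, $G=\mathrm{id}+sk$, $H=\mathrm{id}$, divide by $s^2$ and let $s\to0$. We obtain $Q(h,k)\le Q(k,k)+KQ(h,h)$. Adding the same inequality for the pair $(k,-h)$ gives

$$Q(h,k)-Q(k,h)\le(K+1)\big(Q(h,h)+Q(k,k)\big).$$

Now take $h=\chi\cos\omega t$ and $k=\chi\sin\omega t$, with $\chi\in C_c^\infty(0,1)$. Since $hk'-kh'=\omega\chi^2$ and $hh'+kk'=\chi\chi'$, we get

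$$\omega\langle\varphi',\chi^2\rangle\le(K+1)\langle\varphi',\chi\chi'\rangle,\quad\forall\omega\in\mathbb R .$$

Thus $\langle\varphi',\chi^2\rangle=0$ for every $\chi$, and polarization gives $\varphi'=0$. $\square$

Finally we recall some facts about $p$-growth. Let $1<p<\infty$ and $q=p/(p-1)$. A field $a:\mathbb R^d\to\mathbb R^d$ has *$p$-structure* if $a(0)=0$ and, for some $\mu,L>0$ and all $P\ne Q$,

$$\begin{aligned}(a(P)-a(Q))\cdot(P-Q)&\ge\mu(|P|+|Q|)^{p-2}|P-Q|^2,\\ |a(P)-a(Q)|&\le L(|P|+|Q|)^{p-2}|P-Q|.\end{aligned} \tag{9}$$

Put

$$V(P)=|P|^{(p-2)/2}P,\qquad\Phi_P(t)=(|P|+t)^{p-2}t^2,\qquad\Psi_P(t)=(|P|^{p-1}+t)^{q-2}t^2 .$$

The functions $\Phi_P$ and $\Psi_P$ are increasing. Uniformly in $P$, they are equivalent to convex functions and satisfy $\Phi_P(2t)\lesssim\Phi_P(t)$ and $\Psi_P(2t)\lesssim\Psi_P(t)$. Moreover (see [13], [14]),

$$(a(P)-a(Q))\cdot(P-Q)\simeq|V(P)-V(Q)|^2\simeq\Phi_P(|P-Q|)\simeq\Psi_P(|a(P)-a(Q)|), \tag{10}$$

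$$st\le\varepsilon\Phi_P(s)+C_\varepsilon\Psi_P(t)\qquad(s,t\ge0,\ \varepsilon>0). \tag{11}$$

Direct computation gives $\Phi_P(\Psi_P(t)/t)\simeq\Psi_P(t)$, and $\Psi_P(\lambda t)\le\lambda\Psi_P(t)$ for $0\le\lambda\le1$. We need the following form of the usual change of shift.

LEMMA 2.5. *For every $\delta>0$ there is $C_\delta$ such that $\Psi_P(t)\le(1+\delta)\Psi_Q(t)+C_\delta|V(P)-V(Q)|^2$ for all $P,Q,t$.*

*Proof.* Let $t>0$. By homogeneity we may assume $|Q|+t^{q-1}=1$, so that $|Q|^{p-1}+t\simeq1$. By uniform continuity there is $\rho>0$ such that $\Psi_P(t)\le(1+\delta)\Psi_Q(t)$ whenever $|P-Q|\le\rho$. If $|P-Q|>\rho$, then $\Psi_P(t)\le(|P|^{p-1}+t)^q\lesssim|P-Q|^p\simeq|V(P)-V(Q)|^2$, with constants depending on $\rho$. $\square$

## 3 The Main Results

Our first two theorems are stated under the following assumption.

ASSUMPTION **A1.** *The operator $A$ is $K$-angle-bounded on a nonempty convex set $W\subseteq\operatorname{Dom}A$, and $M>0$ satisfies $|\langle\xi-f,y-z\rangle|\le M$ for all $x,y,z\in W$ and $\xi\in Ax$.*

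THEOREM 3.1. *For all $K\ge1$ and $\varepsilon>0$ there is a positive integer $N=N(K,\varepsilon)$ such that the following statements hold whenever **A1** is satisfied, in any Banach space.*

(*a*) *Let $\Omega_0\subseteq\Omega_1\subseteq\cdots$ be a finite or infinite sequence of convex subsets of $W$, and let $x^k\in\Omega_k$ satisfy $\Gamma(x^k,\Omega_k)\le M/N$. Then*

$$\#\{k:\ \Gamma(x^k,\Omega_{k+1})>\varepsilon M\}<N .$$

(*b*) *For every nonempty convex set $\Omega\subseteq W$ we have $\inf_{x\in\Omega}\Gamma(x,\Omega)=0$.*

No continuity, compactness or strict monotonicity is assumed. Part (*b*) is the analogue of the existence of almost minimizers of a bounded convex function.

We turn to the regularized inequality (2).

ASSUMPTION **A2.** *The sets $W$ and $A(W)$ are bounded, $\Omega$ and $\Omega_k$ are nonempty convex subsets of $W$, and:*

(*i*) *$\operatorname{dist}(y,\Omega_k)\to0$ for every $y\in\Omega$;*

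(*ii*) *$\limsup_k\sup_{\Omega_k}g\le\sup_\Omega g$ for every $g\in X^*$;*

(*iii*) *$0\le\alpha_k\to0$, $\|f^k-f\|_*\to0$ and $\sup_{x\in\Omega_k}\mathcal H(A_kx,Ax)\to0$, where $\mathcal H$ is the Hausdorff distance.*

Condition (*ii*) is automatic when $\Omega_k\subseteq\Omega$. If $X$ is reflexive and $\Omega$ is closed, then (*i*) and (*ii*) say exactly that $\Omega_k$ is Mosco convergent to $\Omega$. In other spaces Mosco convergence itself behaves poorly [4], and these conditions replace it.

THEOREM 3.2. *Suppose that **A1** and **A2** hold and that, for each $k$, $x^k$ is a solution of* (2). *Then $\Gamma(x^k,\Omega)\to0$.*

Angle-boundedness cannot be replaced by monotonicity in these theorems. Let $\{e_k,e_k'\}_{k\ge0}$ be an orthonormal basis of a Hilbert space, and put $Ae_k'=e_k$, $Ae_k=-e_k'$ and $f=0$. Then $e_k$ solves (1) on $\Omega_k=\operatorname{conv}\{e_0,\dots,e_k,e'_0,\dots,e'_{k-1}\}$, and it solves (2) with $A_k=A$ and $f^k=\alpha_ke_k$. However, $\Gamma(e_k,\Omega_{k+1})\ge1$ for all $k$. Theorem 3.1(*b*) fails for Gossez's operator $(Ax)_i=\sum_j\operatorname{sign}(j-i)x_j$ on $\ell_1$ [19], whose gap on the probability simplex is identically $1$ when $f=0$.

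For doubling operators, Theorem 3.1 improves to a scale invariant estimate. We use the error measure

$$e(x,z):=\langle Ax-f,x-z\rangle=D(x,z)+\langle Az-f,x-z\rangle .$$

Both terms on the right are nonnegative if $z$ solves (1) on a set containing $x$. For equations on nested subspaces the second term vanishes.

THEOREM 3.3. *Let $A:X\to X^*$ be monotone and doubling. The following statements are equivalent.*

(*a*) *The operator $A$ is $K$-angle-bounded on $X$ for some $K$.*

(*b*) *There is $C$ such that, for all $f\in X^*$, all convex sets $\Omega\subseteq\Omega'$, and all $x\in\mathcal S(A,f,\Omega)$ and $z\in\mathcal S(A,f,\Omega')$,*

$$e(x,z)\le C\inf_{v\in\Omega}e(v,z).$$

(*c*) *There are $C$ and $\gamma>0$ such that, for all $f\in X^*$, all $n\ge 1$, all convex sets $\Omega_0\subseteq\dots\subseteq\Omega_n$ and all $x^k\in\mathcal S(A,f,\Omega_k)$,*

$$\sum_{k=0}^{n-1}e(x^k,x^{k+1})\le Cn^{1-\gamma}e(x^0,x^n). \tag{12}$$

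*Under* (*a*), *the constants in* (*b*) *and* (*c*) *depend only on $K$ and $\Lambda$.*

Statement (*b*) is an estimate of the type of Céa and Falk [15], and (*c*) is the relaxed quasi-orthogonality of [16].

We apply this to constraint sets constructed from the computed solutions.

ASSUMPTION **A3.** *The set $\mathcal O\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz polyhedron, $X=W_0^{1,p}(\mathcal O)$, $f\in L^q(\mathcal O)$, and $\langle Au,v\rangle=\int a(\nabla u)\cdot\nabla v$ with a field $a$ of $p$-structure. Either $\Omega=X$ or $\Omega=\{v\in X:v\ge0\}$.*

An example without a potential is $a(P)=|P|^{p-2}RP$, where $p\neq2$ and $R$ is a small nontrivial rotation of the plane. Further, let $a_0$ be any monotone field with $a_0(0)=0$ which satisfies only the second inequality in (9). Its regularization $a_0(P)+\alpha|P|^{p-2}P$, by the duality mapping with gauge $t^{p-1}$, has $p$-structure for each $\alpha>0$, with constants depending on $\alpha$.

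By a *mesh* we mean a conforming newest vertex bisection refinement of a fixed admissibly labelled triangulation $\mathcal T_0$ [22]. Let $X_{\mathcal T}\subset X$ be the space of continuous piecewise affine functions on the mesh $\mathcal T$. Let $u$ and $u_{\mathcal T}$ be the unique solutions of (1) on $\Omega$ and on $\Omega_{\mathcal T}=\Omega\cap X_{\mathcal T}$. With $h_T=|T|^{1/d}$, and with brackets denoting jumps, we use the indicators of [14], [5]:

$$\eta_{\mathcal T}(v,T)=\int_T\Psi_{\nabla v}(h_T|f|)+h_T\int_{\partial T\cap\mathcal O}|[V(\nabla v)]|^2 .$$

For $\mathcal M\subseteq\mathcal T$, let $\eta_{\mathcal T}(v,\mathcal M)$ be their sum over $\mathcal M$, and put $\eta(\mathcal T)=\eta_{\mathcal T}(u_{\mathcal T},\mathcal T)$.

Fix $\theta\in(0,1]$. Given $\mathcal T_k$, put $u_k=u_{\mathcal T_k}$ and $\eta_k=\eta(\mathcal T_k)$. Choose $\mathcal M_k\subseteq\mathcal T_k$ of least cardinality with $\eta_{\mathcal T_k}(u_k,\mathcal M_k)\ge\theta\eta_k$. Let $\mathcal T_{k+1}$ be the coarsest mesh refining $\mathcal T_k$ in which all elements of $\mathcal M_k$ are bisected. We compare these meshes with the best ones by means of

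$$E(\mathcal T)=\inf_{v\in X_{\mathcal T}}\|V(\nabla u)-V(\nabla v)\|_2^2+\operatorname{osc}(\mathcal T),\qquad \operatorname{osc}(\mathcal T)=\sum_{T\in\mathcal T}\int_T\Psi_{\nabla u}(h_T|f-f_T|).$$

Here $f_T$ is the mean of $f$ on $T$ if $\Omega=X$, and $f_T=0$ in the obstacle case.

THEOREM 3.4. *Suppose that **A3** holds.*

(*a*) *For every $\theta\in(0,1]$ there are $C$ and $\rho<1$ such that, for all $k,n\ge0$,*

$$\|V(\nabla u)-V(\nabla u_k)\|_2^2\le C\eta_k,\qquad\eta_{k+n}\le C\rho^n\eta_k .$$

(*b*) *There is $\theta_*>0$ such that, for $\theta\le\theta_*$ and every $r>0$,*

$$\sup_{k\ge0}(\#\mathcal T_k-\#\mathcal T_0+1)^r\eta_k\le C\sup_{n\ge0}\ (n+1)^r\min_{\#\mathcal T-\#\mathcal T_0\le n}E(\mathcal T).$$

*The number $\theta_*$ depends only on $p,\mu,L,\mathcal T_0$. The other constants depend also on $\theta$ and, in* (*b*), *on $r$.*

In the obstacle case the data term is not of higher order. For $p\le2$, Hölder's inequality shows that it is $O(\max h_T^2)$, so it does not restrict the rates $r\le2/d$. For $p>2$ it may dominate on the contact set.

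## 4 Proofs of the Main Results

We prove Theorem 3.1(*a*) by contradiction. Let $\Delta$ be the set of formal finite convex combinations of symbols $x_t,y_t$, $t\in[0,1]$. Let $\Delta_t$ consist of the combinations of the $x_s$ with $s\le t$ and the $y_s$ with $s<t$. Increasing homeomorphisms of $[0,1]$ act on $\Delta$ by moving the subscripts.

LEMMA 4.1. *Suppose that, for some $K$ and $\varepsilon$, no integer $N$ has the property in Theorem* 3.1(*a*). *Then there is a function $b:\Delta\times\Delta\to\mathbb R$ such that, for all $u,v,z\in\Delta$ and $t\in[0,1]$:*

(*i*) *$b(u,\cdot)$ is affine, $b(u,u)=0$, and $|b(u,v)-b(u,z)|\le1$;*

(*ii*) *$-b(v,z)\le b(u,v)+(K-1)b(u,z)+Kb(z,u)$;*

(*iii*) *$b(y_t,x_t)\le-\varepsilon$, and $b(u,x_t)\ge0$ if $u\in\Delta_t$;*

(*iv*) *$b(Fu,Fv)=b(u,v)$ for every increasing homeomorphism $F$ of $[0,1]$.*

*Proof.* For each $N$ take a counterexample, and in it take indices $k_1<\dots<k_N$ with gaps larger than $\varepsilon M$. Choose $\bar y_i\in\Omega_{k_i+1}$ and $\eta_i\in A\bar y_i$ with $\langle\eta_i-f,x^{k_i}-\bar y_i\rangle>\varepsilon M$.

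On formal convex combinations of symbols $x_i,y_i$, $1\le i\le N$, let $\pi$ be the affine map into $W$ with $\pi x_i=x^{k_i}$ and $\pi y_i=\bar y_i$. Select $\xi(u)\in A(\pi u)$ for each $u$, with $\xi(y_i)=\eta_i$, and put

$$b_N(u,v)=M^{-1}\langle\xi(u)-f,\pi u-\pi v\rangle .$$

This function satisfies (*i*) by **A1** and (*ii*) by (4). It satisfies (*iii*) with $-1/N$ in place of $0$, because $\pi$ maps the combinations of $x_1,\dots,x_j,y_1,\dots,y_{j-1}$ into $\Omega_{k_j}$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The pointwise limit $b_\infty=\lim_{N,\mathcal U}b_N$ satisfies (*i*)–(*iii*) for symbols indexed by all positive integers.

Now let $u,v\in\Delta$ involve only subscripts among $t_1<\dots<t_m$. For integers $i_1<\dots<i_m$, let $u^{\mathbf i},v^{\mathbf i}$ result from replacing each $t_j$ by $i_j$. Define

$$b(u,v)=\lim_{i_1,\mathcal U}\cdots\lim_{i_m,\mathcal U}b_\infty(u^{\mathbf i},v^{\mathbf i}).$$

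Only increasing tuples matter in this iterated limit. Adding an unused subscript does not change its value. Hence any finitely many values of $b$ can be computed with a common list of subscripts, and (*i*)–(*iii*) pass to the limit. Property (*iv*) holds because only the order of the subscripts enters the definition. $\square$

We identify a finitely supported probability measure $\sum c_i\delta_{t_i}$ with $\sum c_ix_{t_i}\in\Delta$.

LEMMA 4.2. *If $b$ satisfies* (*i*), (*ii*) *and* (*iv*), *then $\int_I b(\sigma_n,x_t)\,d\sigma_n(t)\to0$ for every interval $I\subseteq[0,1]$.*

*Proof.* Put $\varphi_n(t)=-b(\sigma_n,x_t)$. Then $|\varphi_n|\le1$ and $\int\varphi_n\,d\sigma_n=0$. Consider any subsequence along which the measures $\varphi_n\sigma_n$ converge weakly. They are dominated by $\sigma_n$, which tends to Lebesgue measure. Hence the limit has a density $\varphi$ with $|\varphi|\le1$ and $\int\varphi=0$, and

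$$\int g\varphi_n\,d\sigma_n\to\int g\varphi\,dt$$

for every step function $g$. It suffices to prove that $\varphi=0$.

Let $F,G\in\mathbb F$. By (*iv*), (*i*) and Lemma 2.3, along the subsequence,

$$\begin{aligned}b(\sigma_n^F,\sigma_n^G)&=b\big(\sigma_n,\sigma_n^{G\circ F^{-1}}\big)=-\int\varphi_n\,d\sigma_n^{G\circ F^{-1}}\\&\longrightarrow-\int\varphi\,(G\circ F^{-1})'\,dt=\int(\varphi\circ F)(F'-G')\,dt .\end{aligned}$$

The last equality uses $\int(\varphi\circ F)F'=\int\varphi=0$. Pass to the limit in (*ii*) with $(u,v,z)=(\sigma_n^F,\sigma_n^G,\sigma_n^H)$. The rearrangement which turns (4) into (3) turns the result into (8). By Lemma 2.4 the function $\varphi$ is constant, and so it is zero. $\square$

The next lemma completes the proof of Theorem 3.1(*a*).

LEMMA 4.3. *No function $b$ satisfies* (*i*)–(*iv*).

*Proof.* We first note a consequence of (*i*) and (*iii*). If $g\in\Delta_t$, $0<\delta<1$ and $u=(1-\delta)x_t+\delta g$, then $0=(1-\delta)b(u,x_t)+\delta b(u,g)$, and therefore

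$$b(u,g)\le0. \tag{13}$$

Let $\delta=2^{-m}$ with $m\ge2$, and put $\lambda=\sqrt\delta$ and $s=1-2\delta$. By Lemma 4.2 there are $n\ge m$ and $t\in[1-\delta,1)$ such that $\sigma=\sigma_n$ satisfies $b(\sigma,x_t)\le\delta$. Let $\tau\in\Delta_s$ be the normalized restriction of $\sigma$ to $[0,s)$. Since $\sigma([0,s))=1-2\delta$, property (*i*) gives

$$|b(\cdot,\sigma)-b(\cdot,\tau)|\le2\delta. \tag{14}$$

Define successively

$$z=(1-\delta)x_s+\delta\tau,\qquad w=\frac{y_s+(K-1)z}{K},\qquad v=(1-\lambda)\tau+\lambda w,$$

$$g=\frac{v+(K-1)\tau}{K},\qquad u=(1-\delta)x_t+\delta g .$$

All these points lie in $\Delta_t$, since $s<t$. By (13) we have $b(z,\tau)\le0$ and $b(u,g)\le0$. Also, $b(\sigma,u)\le2\delta$.

Apply (*ii*) to the triple $(u,v,\sigma)$ and use (14):

$$-b(v,\sigma)\le Kb(u,g)+2(K-1)\delta+Kb(\sigma,u)\le(4K-2)\delta .$$

Thus $-b(v,\tau)\le4K\delta$. Since $(1-\lambda)b(v,\tau)+\lambda b(v,w)=0$, we obtain $b(v,w)\le4K\lambda$. Moreover, $b(z,v)=(1-\lambda)b(z,\tau)+\lambda b(z,w)\le\lambda$.

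Finally, apply (*iii*), and then (*ii*) to the triple $(v,y_s,z)$:

$$\varepsilon-\delta\le-b(y_s,z)\le Kb(v,w)+Kb(z,v)\le(4K^2+K)\sqrt\delta .$$

This is false for large $m$. $\square$

LEMMA 4.4. *Under **A1**, every nonempty convex set $\Omega\subseteq W$ satisfies $\inf_{\Omega}\Gamma(\cdot,\Omega)=0$.*

*Proof.* Suppose that $\Gamma(\cdot,\Omega)>\varepsilon M$ on $\Omega$ for some $\varepsilon>0$. Start with a singleton $\Omega_0\subseteq\Omega$. Given a polytope $\Omega_k\subseteq\Omega$, Lemma 2.1 gives $x^k\in\Omega_k$ with $\Gamma(x^k,\Omega_k)=0$. Adjoining one suitable point of $\Omega$ gives a polytope $\Omega_{k+1}$ with $\Gamma(x^k,\Omega_{k+1})>\varepsilon M$. This continues indefinitely and contradicts Theorem 3.1(*a*). $\square$

Theorem 3.1 is proved. The following lemma is Theorem 3.2.

LEMMA 4.5. *Under **A1** and **A2**, any solutions $x^k$ of* (2) *satisfy $\Gamma(x^k,\Omega)\to0$.*

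*Proof.* Let $R$ bound $\|\xi-f\|_*$ for $\xi\in A(W)$. By (2), **A2**(*iii*) and the boundedness of $W$, there are $\xi^k\in Ax^k$ with $\sup_{y\in\Omega_k}\langle\xi^k-f,x^k-y\rangle\to0$. By **A2**(*i*),

$$\limsup_k\langle\xi^k-f,x^k-y\rangle\le0,\quad\forall y\in\Omega. \tag{15}$$

By **A2**(*ii*) and the separation theorem, the convex hull of any subsequence of $\{x^k\}$ has distance zero from $\Omega$. The function $\Gamma(\cdot,\Omega)$ is convex, $R$-Lipschitz and nonnegative on $\Omega$. Hence $\liminf_k\Gamma(x^k,\Omega)\ge0$.

Suppose that, for some $\varepsilon>0$ and all $k$ in an infinite set $I$, there are $y^k\in\Omega$ and $\eta^k\in Ay^k$ with $\langle\eta^k-f,x^k-y^k\rangle>\varepsilon$. Fix $\lambda\in(0,1)$. Lemma 4.4 gives $x^*\in\Omega$ with $\Gamma(x^*,\Omega)\le\lambda^2$. By (15) we may assume that $\langle\xi^k-f,x^k-x^*\rangle\le\lambda$ for $k\in I$.

Choose a finitely supported probability vector $(c_k)_{k\in I}$ and $\bar x\in\Omega$ with $\|\bar x-\sum c_kx^k\|\le\lambda$. Put

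$$w=\frac{\sum c_ky^k+(K-1)\bar x}{K},\qquad v=(1-\lambda)x^*+\lambda w,$$

and take $\zeta\in Av$. Since $v\in\Omega$,

$$\lambda\langle\zeta-f,v-w\rangle=(1-\lambda)\langle\zeta-f,x^*-v\rangle\le\lambda^2 .$$

Also, $\langle\xi^k-f,x^k-v\rangle\le\lambda+\lambda M$ for $k\in I$. Apply (4) to the triples $(v,y^k,x^k)$ and average with the weights $c_k$:

$$\varepsilon\le K\langle\zeta-f,v-w\rangle+(K-1)R\lambda+K(\lambda+\lambda M)\le K(2+R+M)\lambda .$$

This is false for small $\lambda$. $\square$

The next two lemmas prove Theorem 3.3.

LEMMA 4.6. *In Theorem* 3.3, (*a*) *implies* (*b*) *and* (*c*).

*Proof.* In the situation of (*b*), let $v\in\Omega$. The variational inequality for $x$ and (7) give

$$e(x,z)\le\langle Ax-f,v-z\rangle=\langle Ax-Az,v-z\rangle+\langle Az-f,v-z\rangle\le\tfrac12e(x,z)+c\,e(v,z).$$

Thus (*b*) holds with $C=2c$.

In the situation of (*c*), put $z=x^n$, $E=e(x^0,z)$ and $W=\operatorname{conv}\{x^0,\dots,x^n\}$. By (*b*), $e(x^k,z)\le2cE$ for all $k$. For $u=\sum\lambda_kx^k\in W$, inequality (7) gives

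$$D(u,z)=\sum\lambda_k\langle Au-Az,x^k-z\rangle\le\tfrac12D(u,z)+2c^2E,$$

so $D(u,z)\le4c^2E$. Using (7) again,

$$|\langle Au-f,x^k-z\rangle|\le\tfrac12D(u,z)+c\,e(x^k,z)\le4c^2E .$$

Hence the bound in **A1** holds on $W$ with $M=8c^2E$. In particular, every term of the sum in (12) is at most $M$, and we may assume $E>0$.

Let $y$ be the midpoint of $x^k$ and $x^{k+1}$. By the doubling property,

$$\begin{aligned}\Gamma(x^k,\Omega_{k+1}\cap W)&\ge\langle Ay-f,x^k-y\rangle\\&=D(y,x^{k+1})+\tfrac12\langle Ax^{k+1}-f,x^k-x^{k+1}\rangle\ge\Lambda^{-1}e(x^k,x^{k+1}).\end{aligned}$$

Also $\Gamma(x^k,\Omega_k\cap W)=0$. Apply Theorem 3.1(*a*) with $\varepsilon=1/(32c^2\Lambda)$:

$$\sum_{k=0}^{n-1}e(x^k,x^{k+1})\le NM+n\Lambda\varepsilon M=\Big(8c^2N+\frac n4\Big)E .$$

Fix an integer $n_0\ge32c^2N$. For every chain of length $n_0$ the sum is then at most $(n_0/2)E$.

For a chain of length $n_0^m$, apply this to the consecutive blocks of length $n_0$, and then inductively to the chain of their endpoints. The sum is at most $(n_0/2)^mE$. A chain of arbitrary length $n$ can be extended, by repeating its last set and solution, to a length $n_0^m\le n_0n$. This proves (12) with $C=n_0$ and $\gamma=\log2/\log n_0$. $\square$

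LEMMA 4.7. *In Theorem* 3.3, (*c*) *implies* (*b*), *and* (*b*) *implies* (*a*).

*Proof.* For the first implication, apply (12) to the chain $\{v\}\subseteq\Omega\subseteq\Omega'$.

Assume (*b*), with $C\ge1$. We prove (6) with $K=C$. Put $\beta=\langle Ay-Az,x-z\rangle$. We may assume $\beta>D(y,z)$, so that $y\ne z$.

If $x-z=\lambda(y-z)$, then $\lambda>1$, and monotonicity gives $\beta\le D(x,z)$. Otherwise choose $g\in X^*$ with $\langle g,x-z\rangle=0$ and $\langle g,y-z\rangle=\beta-D(y,z)$, and put $f=Az-g$. Then $z$ solves (1) on $\operatorname{conv}\{x,y,z\}$. Since $\langle Ay-f,x-y\rangle=0$, the point $y$ solves (1) on the segment $[x,y]$. By (*b*),

$$\beta=e(y,z)\le Ce(x,z)=CD(x,z).\qquad\square$$

From now on we assume **A3**. Implicit constants depend on $p,\mu,L,\mathcal T_0$. By (10) we have $D(v,w)\simeq\|V(\nabla v)-V(\nabla w)\|_2^2$, and $A$ is doubling. Inequality (5) follows by integrating (11) with $P=\nabla z$, $s=|\nabla y-\nabla z|$, $t=|a(\nabla x)-a(\nabla z)|$ and a small $\varepsilon$. Thus Theorem 3.3 applies.

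We use three known properties of bisection (see [22] and [10, Sections 2.4–2.5]). The meshes are uniformly shape regular. Any two meshes $\mathcal T,\mathcal T'$ have a common refinement with at most $\#\mathcal T+\#\mathcal T'-\#\mathcal T_0$ elements. Finally, $\#\mathcal T_k-\#\mathcal T_0\lesssim\sum_{j<k}\#\mathcal M_j$.

Gradients of functions in $X_{\mathcal T}$ are piecewise constant. Hence Lemma 2.5 and the triangle inequality give, for $v,w\in X_{\mathcal T}$, $\mathcal M\subseteq\mathcal T$ and $\delta>0$,

$$\eta_{\mathcal T}(v,\mathcal M)\le(1+\delta)\eta_{\mathcal T}(w,\mathcal M)+C_\delta D(v,w). \tag{16}$$

If $\mathcal T'$ refines $\mathcal T$ and $v\in X_{\mathcal T}$, the indicators of $v$ on $\mathcal T\cap\mathcal T'$ are the same for both meshes. Since $\Psi_P(\lambda t)\le\lambda\Psi_P(t)$ for $\lambda\le1$, and no new jumps appear,

$$\eta_{\mathcal T'}(v,\mathcal T'\setminus\mathcal T)\le2^{-1/d}\eta_{\mathcal T}(v,\mathcal T\setminus\mathcal T'). \tag{17}$$

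Let $\omega_T$ be the union of the elements meeting $T$. Each of them is joined to $T$ through a bounded number of faces within $\omega_T$. Hence, for $v\in X$ and $w\in X_{\mathcal T}$,

$$\int_{\omega_T}|V(\nabla v)-V(\nabla w|_T)|^2\lesssim\int_{\omega_T}|V(\nabla v)-V(\nabla w)|^2+\sum_{T'\subseteq\omega_T}\eta_{\mathcal T}(w,T'). \tag{18}$$

The next lemma uses a variant of the positivity preserving interpolation of Chen and Nochetto [12].

LEMMA 4.8. *Let either $v=u_{\mathcal T'}$ and $\mathcal R=\mathcal T\setminus\mathcal T'$, where $\mathcal T'$ refines $\mathcal T$, or $v=u$ and $\mathcal R=\mathcal T$. There is $Iv\in\Omega_{\mathcal T}$, equal to $v$ on the elements outside $\mathcal R$, such that for all $T\in\mathcal T$ and $P\in\mathbb R^d$*

$$\int_T\Phi_P\big(h_T^{-1}|v-Iv|+|\nabla(v-Iv)|\big)\lesssim\int_{\omega_T}|V(\nabla v)-V(P)|^2. \tag{19}$$

*Moreover, if $\mathcal R^+$ is the set of elements of $\mathcal T$ meeting an element of $\mathcal R$, then*

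$$D(u_{\mathcal T},v)\le e(u_{\mathcal T},v)\lesssim\eta_{\mathcal T}(u_{\mathcal T},\mathcal R^+). \tag{20}$$

*Proof.* Put $Iv=0$ at boundary vertices and $Iv=v$ at vertices of elements outside $\mathcal R$. At any other vertex, let $Iv$ be the mean of $v$ over the largest ball centered there and contained in its star. Then $Iv\in\Omega_{\mathcal T}$, and $Iv=v$ on the elements outside $\mathcal R$.

Let $\ell$ be the affine function with gradient $P$ for which $v-\ell$ has mean zero on $\omega_T$. Let $m$ be the mean of $|\nabla v-P|$ on $\omega_T$. At each vertex of $T$, the value $|Iv-\ell|$ is bounded by a constant times the mean of $|v-\ell|$ over a boundary face, an unrefined element, or a ball, according to the three cases above. In the first two cases this holds because $v-\ell$ is affine there. The trace and Poincaré inequalities therefore give

$$h_T^{-1}|Iv-\ell|+|\nabla(Iv-\ell)|\lesssim m\quad\text{on }T.$$

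Also, for almost every $x\in T$,

$$|v(x)-\ell(x)|\lesssim h_Tm+\int_T|\nabla v(y)-P|\,|x-y|^{1-d}\,dy .$$

Jensen's inequality and (10) now give (19).

Put $U=u_{\mathcal T}$ and $w=Iv-v$. Testing the inequality for $U$ with $Iv$ and integrating by parts, we get

$$e(U,v)\le\langle AU-f,w\rangle\le\sum_{T\in\mathcal R}\Big(\int_T|f||w|+\int_{\partial T\cap\mathcal O}|[a(\nabla U)]|\,|w|\Big).$$

The jumps are constant on faces, and $\int_{\partial T}|w|\lesssim\int_T(h_T^{-1}|w|+|\nabla w|)$. By (10), (11) and (19) with $P=\nabla U|_T$, the term belonging to $T$ is at most

$$C_\varepsilon\eta_{\mathcal T}(U,T)+\varepsilon\int_{\omega_T}|V(\nabla v)-V(P)|^2 .$$

Sum over $\mathcal R$ and use (18). For small $\varepsilon$, the resulting multiple of $D(U,v)\le e(U,v)$ is absorbed on the left, and (20) follows. $\square$

By (16), (17) and (20),

$$\eta(\mathcal T')\lesssim\eta(\mathcal T)\quad\text{whenever }\mathcal T'\text{ refines }\mathcal T. \tag{21}$$

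LEMMA 4.9. *Theorem* 3.4(*a*) *holds.*

*Proof.* The first inequality is (20) with $v=u$. By (16) with small $\delta$, (17) and the choice of $\mathcal M_k$, there is $\rho_0<1$ such that

$$\eta_{j+1}\le\rho_0\eta_j+Ce(u_j,u_{j+1}).$$

Sum this over $k\le j<k+n$, and use (21), (12) and (20):

$$n\eta_{k+n}\lesssim\sum_{j=k+1}^{k+n}\eta_j\lesssim\eta_k+n^{1-\gamma}e(u_k,u_{k+n})\lesssim n^{1-\gamma}\eta_k .$$

Here the constants depend also on $\theta$. Thus $\eta_{k+n_1}\le\eta_k/2$ for some $n_1$ independent of $k$. Together with (21), this proves the assertion. $\square$

LEMMA 4.10. *For every mesh, $\eta(\mathcal T)\lesssim E(\mathcal T)$.*

*Proof.* We first show that $g=-\operatorname{div}a(\nabla u)$ is a function with $|g|\le|f|$. If $\Omega=X$, then $g=f$. In the obstacle case we use the usual argument for the Lewy–Stampacchia inequality. Let $0\le\phi\in C_c^\infty(\mathcal O)$. Testing (1) with $u+\phi$ gives $g\ge f$. Testing with $(u-t\phi)^+$, $t>0$, and using $a(P)\cdot P\ge0$ gives

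$$\int_{\{u>t\phi\}}a(\nabla u)\cdot\nabla\phi\le\int f^+\phi .$$

Since $\nabla u=0$ almost everywhere on $\{u=0\}$, letting $t\to0$ yields $g\le f^+$.

Next we prove that

$$\eta_{\mathcal T}(v,\mathcal T)\lesssim D(v,u)+\operatorname{osc}(\mathcal T),\quad\forall v\in X_{\mathcal T}. \tag{22}$$

Consider the volume term on $T$, and let $P=\nabla v|_T$. If $f_T=0$, it is bounded by Lemma 2.5. Otherwise $\Omega=X$. Put $t=h_T|f_T|$ and $s=\Psi_P(t)/t$, and let $\phi=\operatorname{sign}(f_T)\,sh_T\beta_T$, where $\beta_T$ is the element bubble function. Then

$$|T|\Psi_P(t)\simeq\int_Tf_T\phi=\int_T(a(\nabla u)-a(P))\cdot\nabla\phi+\int_T(f_T-f)\phi .$$

Apply (11) and absorb the terms containing $\Phi_P(s)\simeq\Psi_P(t)$. With (10) and Lemma 2.5, this bounds $|T|\Psi_P(t)$, and hence the volume term, by the contribution of $T$ to the right side of (22).

Now let $S$ be the common face of $T_1$ and $T_2$, and let $P_i=\nabla v|_{T_i}$. Then $P_1-P_2=s\mathbf n$ for a real number $s$, where $\mathbf n$ is the outer normal of $T_1$. Let $\phi=sh_{T_1}\beta_S$, where $\beta_S$ is the face bubble function. By (10),

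$$h_{T_1}\int_S|[V(\nabla v)]|^2\simeq\int a(\nabla v)\cdot\nabla\phi=\int(a(\nabla v)-a(\nabla u))\cdot\nabla\phi+\int g\phi .$$

Apply (11) on each $T_i$ and absorb the terms containing $\Phi_{P_i}(|s|)\simeq|[V(\nabla v)]|^2$. Since $|g|\le|f|$, the remaining terms are bounded by the local part of $D(v,u)$ and by the volume terms. This proves (22).

Finally, let $v\in X_{\mathcal T}$. By Theorem 3.3(*b*),

$$D(u_{\mathcal T},u)\lesssim e(Iu,u)=D(Iu,u)+\int(g-f)(Iu-u)\lesssim D(v,u)+\eta_{\mathcal T}(v,\mathcal T).$$

The last step uses (10), (11), (19) and (18), with $P=\nabla v|_T$ on each $T$. Applying (22) to $u_{\mathcal T}$ and to $v$, we conclude that $\eta(\mathcal T)\lesssim D(v,u)+\operatorname{osc}(\mathcal T)$. Take the infimum over $v$. $\square$

LEMMA 4.11. *Theorem* 3.4(*b*) *holds.*

*Proof.* Let $B$ be the supremum on the right side of the assertion, and assume that it is finite. By (21) and Lemma 4.10, there is $c_1$ such that $\eta(\mathcal T')\le c_1E(\mathcal T)$ whenever $\mathcal T'$ refines $\mathcal T$. In particular $\eta_k\le c_1B$.

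Fix $k$ with $\eta_k>0$. Let $n$ be the least nonnegative integer with $c_1B(n+1)^{-r}\le\eta_k/4$. Then $1\le n\le(4c_1B/\eta_k)^{1/r}$. Choose a mesh with at most $\#\mathcal T_0+n$ elements on which $E\le B(n+1)^{-r}$. It has a common refinement $\mathcal T'$ with $\mathcal T_k$ such that $\#\mathcal T'\le\#\mathcal T_k+n$. Thus $\eta(\mathcal T')\le\eta_k/4$, and $\mathcal R=\mathcal T_k\setminus\mathcal T'$ has at most $n$ elements.

By (16) on the unrefined elements, and by (20),

$$\eta_k\le\eta_{\mathcal T_k}(u_k,\mathcal R)+2\eta(\mathcal T')+CD(u_k,u_{\mathcal T'})\le\tfrac12\eta_k+c_2\,\eta_{\mathcal T_k}(u_k,\mathcal R^+),$$

with $c_2\ge1$. Put $\theta_*=1/(2c_2)$. For $\theta\le\theta_*$ the set $\mathcal R^+$ satisfies the marking criterion. By minimality of $\mathcal M_k$,

$$\#\mathcal M_k\le\#\mathcal R^+\lesssim(B/\eta_k)^{1/r}.$$

By (21), $\eta_j>0$ for all $j<k$, so the same estimate holds at these indices. The bound on $\#\mathcal T_k-\#\mathcal T_0$ and Lemma 4.9 now give, with constants depending also on $\theta$ and $r$,

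$$\#\mathcal T_k-\#\mathcal T_0+1\lesssim\sum_{j=0}^k(B/\eta_j)^{1/r}\lesssim(B/\eta_k)^{1/r}\sum_{j=0}^k\rho^{(k-j)/r}\lesssim(B/\eta_k)^{1/r}.\qquad\square$$

## References

[1] Alber, Y., Butnariu, D. and Ryazantseva, I.: Regularization of monotone variational inequalities with Mosco approximations of the constraint sets, *Set-Valued Anal.* **13** (2005), 265–290.

[2] Alber, Y. and Notik, A. I.: Perturbed unstable variational inequalities with unbounded operators on approximately given sets, *Set-Valued Anal.* **1** (1993), 393–402.

[3] Baillon, J.-B. and Haddad, G.: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, *Israel J. Math.* **26** (1977), 137–150.

[4] Beer, G. and Borwein, J. M.: Mosco convergence and reflexivity, *Proc. Amer. Math. Soc.* **109** (1990), 427–436.

[5] Belenki, L., Diening, L. and Kreuzer, C.: Optimality of an adaptive finite element method for the $p$-Laplacian equation, *IMA J. Numer. Anal.* **32** (2012), 484–510.

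[6] Brézis, H. and Browder, F. E.: Nonlinear integral equations and systems of Hammerstein type, *Adv. in Math.* **18** (1975), 115–147.

[7] Browder, F. E.: Existence and approximation of solutions of nonlinear variational inequalities, *Proc. Nat. Acad. Sci. U.S.A.* **56** (1966), 1080–1086.

[8] Brunel, A. and Sucheston, L.: On $J$-convexity and some ergodic super-properties of Banach spaces, *Trans. Amer. Math. Soc.* **204** (1975), 79–90.

[9] Cannon, J. W., Floyd, W. J. and Parry, W. R.: Introductory notes on Richard Thompson's groups, *Enseign. Math.* **42** (1996), 215–256.

[10] Carstensen, C., Feischl, M., Page, M. and Praetorius, D.: Axioms of adaptivity, *Comput. Math. Appl.* **67** (2014), 1195–1253.

[11] Carstensen, C. and Hu, J.: An optimal adaptive finite element method for an obstacle problem, *Comput. Methods Appl. Math.* **15** (2015), 259–277.

[12] Chen, Z. and Nochetto, R. H.: Residual type a posteriori error estimates for elliptic obstacle problems, *Numer. Math.* **84** (2000), 527–548.

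[13] Diening, L. and Ettwein, F.: Fractional estimates for non-differentiable elliptic systems with general growth, *Forum Math.* **20** (2008), 523–556.

[14] Diening, L. and Kreuzer, C.: Linear convergence of an adaptive finite element method for the $p$-Laplacian equation, *SIAM J. Numer. Anal.* **46** (2008), 614–638.

[15] Falk, R. S.: Error estimates for the approximation of a class of variational inequalities, *Math. Comp.* **28** (1974), 963–971.

[16] Feischl, M.: Inf-sup stability implies quasi-orthogonality, *Math. Comp.* **91** (2022), 2059–2094.

[17] Feischl, M. and Niederkofler, D.: Quasi-orthogonality is a geometric property, *preprint*, arXiv:2611.25919, 2026.

[18] Gantumur, T.: Optimal adaptive finite element methods in $W^{1,p}$, *preprint*, arXiv:2611.11668, 2026.

[19] Gossez, J.-P.: On the range of a coercive maximal monotone operator in a nonreflexive Banach space, *Proc. Amer. Math. Soc.* **35** (1972), 88–92.

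[20] Mosco, U.: Convergence of convex sets and of solutions of variational inequalities, *Adv. in Math.* **3** (1969), 510–585.

[21] Stevenson, R.: Optimality of a standard adaptive finite element method, *Found. Comput. Math.* **7** (2007), 245–269.

[22] Stevenson, R.: The completion of locally refined simplicial partitions created by bisection, *Math. Comp.* **77** (2008), 227–241.
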